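# Sharp Decay Threshold for Performance-Barrier Event-Triggered Control of Near-Equilibrium Congested Traffic with Long Dwell-Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable speed limit (VSL) can damp stop-and-go traffic only if each posted value stays up long enough to be followed. For the linearized Aw–Rascle–Zhang (ARZ) model, Zhang, Rathnayake, Diagne, and Krstic obtained exponential convergence under performance-barrier event-triggered control (P-ETC), with a guaranteed dwell-time of about 17 milliseconds in their example. We determine the decay that is possible when the dwell-time is prescribed. The setting is a congested equilibrium with constant inflow and a VSL at the outlet, and $T$ denotes the round-trip time of the traffic waves. For almost every $h>0$, however large, and every $0<b<1/T$, we construct a time-varying full-state P-ETC with dwell-times of at least $h$, under which the linearized model decays in $L^2$ at least as fast as $(1+t)^{-bt}$. Its periodic event-triggered version gives global existence, and the same decay in $L^\infty$, for entropy solutions of the nonlinear model whose initial data have small amplitude and finite total variation. The threshold $1/T$ is sharp. If $b>1/T$, no piecewise-constant input with a positive dwell-time achieves this decay from a generic initial state of the linearized model, and the corresponding local stability estimate fails for the nonlinear model.

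## I. Introduction

### A. Boundary control of congested traffic

The ARZ model [1], [2] describes traffic density and velocity by two hyperbolic balance laws. In congestion, one family of waves moves with the vehicles and the other moves upstream. Their coupling can sustain stop-and-go oscillations. Yu and Krstic [3] removed these oscillations from the linearized model by PDE backstepping.

For nonlinear hyperbolic systems, backstepping gives local stability in $H^2$ [4]. Dissipative boundary conditions stabilize entropy solutions of small variation when there is no source term [5]. An ARZ equilibrium containing one shock is stabilized in a piecewise $H^2$ norm in [6]. All of these inputs are updated continuously. A posted speed limit changes by jumps, and each downward jump sends a new shock into the road.

### B. Control of PDEs with held inputs

Event-triggered control (ETC) of linear $2\times2$ hyperbolic systems by emulation of backstepping goes back to [7]. Ong and Cortés [8] proposed to postpone events while a Lyapunov function stays below a prescribed performance barrier.

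The work closest to ours is that of Zhang, Rathnayake, Diagne, and Krstic [9], who applied this idea to the linearized ARZ model. Their Theorems 3–5 give an exponential barrier and a minimal dwell-time, both determined by Lyapunov estimates. They caution that Zeno behavior and barrier violations may occur in the nonlinear model, whose treatment they leave open.

Later designs impose a waiting time after each event and obtain global exponential stability [10], also with an observer and a performance barrier [11]. These results concern linear plants, and the plant limits the waiting time. Semilinear systems, whose wave speeds do not depend on the state, are treated in [12]. Dwell-times for abstract linear systems with bounded input operators are studied in [13].

In sampled-data control, Karafyllis and Krstic [14] achieve any exponential rate for transport PDEs by sampling fast enough. Logemann [15] characterizes stabilizability of well-posed linear systems by finite-dimensional sampled-data controllers, without requiring fast sampling. Exponential stabilization of a linear plant with a long sampling period is therefore not new in itself. To our knowledge, the best possible decay under a dwell-time constraint has not been determined for the ARZ model, and ETC has not been established for its nonlinear version.

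### C. Results

We show that the fastest attainable barriers have the form $(1+t)^{-bt}$, and that the supremum of the attainable $b$ is $1/T$. Here $T$ is the time a wave needs to cross the road upstream and return downstream. This value is the same for almost every dwell-time.

The reason lies in the spectrum. Of order $e^{\omega T}$ modes decay more slowly than $e^{-\omega t}$, and each held value can cancel one of them. By time $t$, of order $t$ values have been posted, which permits a rate $\omega\approx T^{-1}\ln t$.

We turn this count into a feedback through a linear-quadratic problem with growing weights. This extends the exponential weighting of [16]. Triggering on a quadratic cost-to-go appears in [17], the performance residual comes from [8], [9], and the waiting time is used as in [10], [11]. We measure the cost in a weak norm, because in that norm the linearization error stays quadratic across shocks.

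### D. Contributions

*Major contributions*, for a congested equilibrium with constant inflow:

- Continuous-time and periodic designs (P-CETC and P-PETC) for the linearized model, with almost any prescribed dwell-time and any barrier exponent $0<b<1/T$ (Theorem 1).
- The same decay under P-PETC for the nonlinear model, for initial data of small amplitude and arbitrary finite variation (Theorem 2).
- A converse for $b>1/T$ that covers all inputs with a positive dwell-time, however their values and switching times are chosen (Theorem 3).

*Other contribution:*

- An estimate that recovers the amplitude of a small entropy solution from the recent history of a weak norm, with constants independent of the total variation (Lemma 7).

The controller uses the full state and a time-varying gain, which is not the backstepping gain. The overshoot constant and the admissible nonlinear amplitude depend on $h$ and $b$ and are not computed.

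### E. Notation

The norms of $L^2(0,\ell)$ and $L^\infty(0,\ell)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $z[t]=z(\cdot,t)$. Inputs are right-continuous and piecewise constant. An input is *$h$-sampled* if it is constant on each $[jh,(j+1)h)$. The letter $C$ denotes positive constants that may change from line to line and do not depend on time or on the initial state.

For $b>0$, set $\sigma_b(t)=(1+t)^{-bt}$ for $t\ge0$ and $\sigma_b(t)=1$ for $t<0$. The function $\ln\sigma_b$ is concave and nonincreasing on $\mathbb R$. For each fixed $L\in\mathbb R$,
$$\ln\sigma_b(t+L)=-bt\ln t+O(t),\qquad t\to\infty.\tag{1}$$

### F. Organization

Section II describes the model and its spectrum, and Section III constructs rapidly decaying trajectories. Sections IV and V treat P-ETC of the linearized and nonlinear models. Section VI proves the converse, and Section VII concludes. The Appendix contains the proofs concerning entropy solutions.

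## II. The ARZ Model under Piecewise-Constant Control

### A. Aw–Rascle–Zhang model

Let $p(\rho)=c_0\rho^\gamma$, $V_e(\rho)=v_f(1-(\rho/\rho_m)^\gamma)$, and $w=v+p(\rho)$, with all parameters positive. On $0<x<\ell$, the model of [9] has the conservative form
$$\rho_t+(\rho v)_x=0,\qquad (\rho w)_t+(\rho vw)_x=\rho\,\frac{V_e(\rho)-v}{\tau},\tag{2}$$
$$(\rho v)(0,t)=q^\star:=\rho^\star v^\star,\qquad v(\ell,t)=v^\star+U(t).\tag{3}$$
The following assumption holds throughout.

**Assumption 1 (Congested equilibrium).** *We have $\rho^\star>0$, $v^\star=V_e(\rho^\star)>0$, and $\lambda:=\rho^\star p'(\rho^\star)-v^\star>0$.*

The round-trip time is
$$T=\frac{\ell}{v^\star}+\frac{\ell}{\lambda}.$$
The state is $u=(u_1,u_2)=(w-w^\star,\,v-v^\star)$, where $w^\star=v^\star+p(\rho^\star)$. In these variables the relaxation term is exactly linear:
$$\frac{V_e(\rho)-v}{\tau}=S(u):=-c_1u_1+c_2u_2,\qquad c_1=\frac{v_f}{\tau c_0\rho_m^\gamma}>0,\quad c_2=c_1-\frac1\tau.$$

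### B. Linearized model

With $r_0=\lambda/v^\star$, the linearization of (2), (3) is
$$z_t+\Lambda z_x=Bz,\qquad z_1(0,t)=-r_0z_2(0,t),\qquad z_2(\ell,t)=U(t),\tag{4}$$
$$\Lambda=\begin{pmatrix}v^\star&0\\0&-\lambda\end{pmatrix},\qquad B=\begin{pmatrix}-c_1&c_2\\-c_1&c_2\end{pmatrix}.$$
The variables $(\bar w,\bar v)$ of [9] are $(e^{c_1x/v^\star}z_1,\,e^{c_2x/\lambda}z_2)$, so the two $L^2$ norms are equivalent.

Let $Az=-\Lambda z'+Bz$, defined on the $H^1$ functions that satisfy the boundary conditions with $U=0$. As a bounded perturbation of a transport generator, $A$ generates a $C_0$-semigroup on $L^2$. For $s\in\mathbb C$, put $H(s)=\Lambda^{-1}(B-sI)$ and
$$\Phi_s(x)=e^{xH(s)}\binom{-r_0}{1},\qquad (\Psi_sz)(x)=\int_0^xe^{(x-\xi)H(s)}\Lambda^{-1}z(\xi)\,d\xi.$$
Let $\Delta(s)$ and $F_s(z)$ be the second components of $\Phi_s(\ell)$ and $(\Psi_sz)(\ell)$. Solving the resolvent equation shows that the spectrum of $A$ is the zero set of $\Delta$. The Hermitian part of $H(s)$ does not depend on $\operatorname{Im}s$, so
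$$|e^{xH(s)}|\le Ce^{C|\operatorname{Re}s|},\qquad 0\le x\le\ell.\tag{5}$$

The vector $(-r_0,1)$ is an eigenvector of $H(0)$. Hence $\Delta(0)\ne0$ and $A$ is invertible. Define the weak norm and the steady state for $U=1$ by
$$\|z\|_{-1}=\|A^{-1}z\|,\qquad z^e=\Phi_0/\Delta(0).$$
If $U$ is constant on $[t',t)$, the unique solution of (4) is
$$z[t]=Uz^e+e^{(t-t')A}(z[t']-Uz^e).\tag{6}$$
Thus $Z=A^{-1}z$ satisfies
$$\dot Z=AZ-Uz^e.\tag{7}$$
Equation (7) and the usual energy estimate give, with $z_0=z[0]$,
$$\|z[t]\|_{-1}\le Ce^{Ct}\big(\|z_0\|_{-1}+\|U\|_{L^1(0,t)}\big),\qquad \|z[t]\|\le Ce^{Ct}\big(\|z_0\|+\sup_{[0,t)}|U|\big).\tag{8}$$

**Lemma 1.** *Solutions of (4) satisfy $\|z[t]\|\le C\sup_{r\in[t-T,t]}(\|z[r]\|_{-1}+|U(r)|)$ for $t\ge T$.*

**Proof.** Call the supremum $\nu$. The rows of $B$ are equal, so $z=AZ$ and the inlet condition for $Z$ give
$$\varphi:=\frac1{v^\star+\lambda}\int_0^x(z_1-z_2)\,d\xi=-\frac{v^\star Z_1+\lambda Z_2}{v^\star+\lambda},\qquad \|\varphi\|\le C\|z\|_{-1}.\tag{9}$$
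Multiplying the first row of (7) by $xZ_1$ and integrating bounds $Z_1(\ell,\cdot)$ in $L^2(t-T,t)$ by $C\nu$. The same bound holds for $\varphi(\ell,\cdot)$, because $Z_2(\ell,\cdot)=0$.

By (4), $\varphi_t+v^\star\varphi_x=-z_2$ and $\varphi_t-\lambda\varphi_x=-z_1$. Hence $\alpha=z_1+c_2\varphi$ and $\beta=z_2-c_1\varphi$ solve
$$\alpha_t+v^\star\alpha_x=-c_1\alpha+c_1c_2\varphi,\qquad \beta_t-\lambda\beta_x=c_2\beta+c_1c_2\varphi,$$
with $\alpha=-r_0\beta$ at $x=0$ and $\beta=U-c_1\varphi$ at $x=\ell$. Every backward characteristic, reflected at $x=0$ if necessary, reaches $x=\ell$ within time $T$. Integration along characteristics gives $\|\alpha[t]\|+\|\beta[t]\|\le C\nu$. ∎

### C. Spectrum and admissible dwell-times

List the distinct zeros of $\Delta$ as $s_1,s_2,\dots$ by nondecreasing modulus. Put $s_0=0$ and $D(s)=e^{-\ell(s-c_2)/\lambda}\Delta(s)$. The zeros form a chain of the kind known for retarded equations [18].

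**Lemma 2.** *There are infinitely many zeros, and:*

1. *$\inf_{i\ne j}|s_i-s_j|>0$, and for $j\ge1$ we have $j/C\le|s_j|\le Cj$ and $\operatorname{Re}s_j=-T^{-1}\ln j+O(1)$.*
2. *$D'(s_j)\to T$. In particular, all but finitely many zeros are simple.*
3. *For every $r>0$, $|D|$ has a positive lower bound on the set of points at distance at least $r$ from the zeros.*

**Proof.** Write $\ell H(s)=mI+N$ with $N$ traceless. The lower right entry of $N$ is
$$\chi=\frac\ell2\Big(\frac{s-c_2}\lambda+\frac{s+c_1}{v^\star}\Big)=\frac{Ts}2+\text{const}.$$
We have $m+\chi=\ell(s-c_2)/\lambda$ and $N^2=\mu^2I$, where $\mu^2=\chi^2+\ell^2c_1c_2/(\lambda v^\star)$. With $a=\ell c_1/v^\star>0$, it follows that
$$D(s)=e^{-\chi}\Big(\cosh\mu+(\chi-a)\frac{\sinh\mu}\mu\Big).$$
For large $|s|$, choose $\mu=\chi+O(1/|s|)$. Then $(\chi-a)/\mu=1-a/\chi+O(|s|^{-2})$. So, for a constant $a_0>0$,
$$D(s)=1+E(s)+O\Big(\frac{1+|E(s)|}{|s|}\Big),\qquad E(s)=\frac{a_0e^{-Ts}}s.$$

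Let $|s^{(n)}|\to\infty$. The last formula shows that $D(s^{(n)})\to0$ if and only if $E(s^{(n)})\to-1$. In that case $D(s^{(n)}+y)\to1-e^{-Ty}$ locally uniformly in $y$. By Hurwitz's theorem, for large $n$ there is then exactly one zero within distance $\pi/T$ of $s^{(n)}$, and its distance from $s^{(n)}$ tends to zero. This proves item 3.

The points $-T^{-1}\ln(y_n/a_0)+iy_n$, with $Ty_n=2\pi n+\pi/2$, satisfy $E\to-1$. Hence there are infinitely many zeros and $|s_j|\le Cj$.

Finally, take $s^{(n)}=s_n$. This gives item 2, the separation, and $\operatorname{Re}s_j=-T^{-1}\ln|s_j|+O(1)$. Each horizontal strip of unit height therefore contains a bounded number of zeros, so $j\le C|s_j|$. ∎

We use a quantitative form of the classical condition of non-pathological sampling.

**Assumption 2 (Dwell-time selection).** *The number $h>0$ is such that, for some $c_h>0$,*
$$|1-e^{(s_i-s_j)h}|\ge c_hj^{-3}\qquad\text{for all }0\le i<j.$$

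**Lemma 3.** *Almost every $h>0$ satisfies Assumption 2.*

**Proof.** Restrict $h$ to a bounded interval. If $|1-e^y|\le\eta\le1/2$, then $y$ is within $2\eta$ of $2\pi i\mathbb Z$. The path $h\mapsto(s_i-s_j)h$ meets at most $C(1+|s_i-s_j|)$ of these discs. It stays in each for a parameter length of at most $4\eta/|s_i-s_j|$. By the separation in Lemma 2, the total length is at most $C\eta$.

Take $\eta=\epsilon j^{-3}$ and sum over $i<j$. The values of $h$ that violate the assumption have measure at most $C\epsilon$ for every small $\epsilon>0$. ∎

Any required dwell-time can thus be met by an admissible $h$ that exceeds it by arbitrarily little.

## III. Attainable Performance Barriers

We first estimate the cost of a given exponential rate, and then let the rate grow with time.

**Lemma 4.** *Under Assumption 2, for every $\omega\ge1$ and $z_0\in L^2$ there is an $h$-sampled input such that*
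$$\|z[t]\|+|U(t)|\le\exp\big(C\omega e^{\omega T}-\omega t\big)\|z_0\|,\qquad t\ge0,$$
*where $C$ is independent of $\omega$.*

**Proof.** Take $\|z_0\|=1$. Write $K$ for quantities of the form $\exp(C\omega e^{\omega T})$. Let $J=\{j\ge1:\operatorname{Re}s_j>-\omega-1\}$, and let $n$ be the total multiplicity of these zeros. By Lemma 2, $n$, $j$, and $|s_j|$ are at most $Ce^{\omega T}$ for $j\in J$.

*Step 1: the input.* If $J$ is empty, take $U=0$. Otherwise consider the nodes $\zeta_j=e^{-s_jh}$ for $j\in J\cup\{0\}$. Their moduli lie in $[1/C,e^{C\omega}]$. By Assumption 2, their mutual distances are at least $e^{-C\omega}$.

Choose $r=e^{-C\omega}$ so that the discs $|\zeta-\zeta_j|\le2r$ are disjoint and each carries a branch $s(\zeta)$ of $-h^{-1}\log\zeta$ with $s(\zeta_j)=s_j$ and $|s(\zeta)-s_j|\le1$. On the discs with $j\in J$, define
$$G(\zeta)=\frac{s(\zeta)F_{s(\zeta)}(z_0)}{1-\zeta}.$$
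Since $\zeta_0=1$, estimate (5) gives $|G|\le e^{C\omega}$.

Let $\Pi(\zeta)=\prod_{j\in J}(\zeta-\zeta_j)^{m_j}$, where $m_j$ is the multiplicity of $s_j$. The Hermite interpolant of $G$ at the zeros of $\Pi$ is
$$P(\zeta)=\sum_{k=0}^{n-1}a_k\zeta^k=\frac1{2\pi i}\sum_{j\in J}\oint_{|\xi-\zeta_j|=r}\frac{G(\xi)}{\Pi(\xi)}\,\frac{\Pi(\xi)-\Pi(\zeta)}{\xi-\zeta}\,d\xi.$$
On the circles, $|\Pi|\ge r^n$. The last quotient is a polynomial in $\zeta$ with coefficients bounded by $e^{C\omega n}$. Hence $|a_k|\le K$. The $a_k$ are real, by conjugate symmetry and uniqueness of the interpolant.

Set $U=a_k$ on $[kh,(k+1)h)$ for $k<n$, and $U=0$ afterwards. Then $|U(t)|\le Ke^{-\omega t}$. The Laplace transform of this input is
$$\hat U(s)=P(e^{-sh})\frac{1-e^{-sh}}s.$$
It is bounded by $K$ on $\operatorname{Re}s\ge-\omega-1$. Moreover, $\hat U(s)-F_s(z_0)$ vanishes to order at least $m_j$ at each $s_j$ with $j\in J$.

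*Step 2: the state.* For large $\operatorname{Re}s$, equation (4) gives
$$\hat z(s)=\Psi_sz_0+\frac{\hat U(s)-F_s(z_0)}{\Delta(s)}\,\Phi_s.$$
By Step 1, this function extends holomorphically to $\operatorname{Re}s>-\omega-1$.

We claim that $\|\hat z(s)\|\le K$ on $\operatorname{Re}s\ge-\omega$. To the right of a fixed vertical line, this follows from (8). For the remaining strip, surround the zeros by disjoint discs of a fixed radius less than $1/2$. Outside the discs, the bound follows from (5) and item 3 of Lemma 2. Inside those that meet $\operatorname{Re}s\ge-\omega$, it follows from the maximum principle.

Now $\hat Z=A^{-1}\hat z$, and (7) gives $s\hat Z=\hat z+A^{-1}z_0-\hat Uz^e$. Therefore $\|\hat Z(s)\|\le K/(1+|s|)$ on $\operatorname{Re}s\ge-\omega$. The Paley–Wiener theorem yields
$$\int_0^\infty e^{2\omega t}\|z[t]\|_{-1}^2\,dt\le K.$$
Averaging the first estimate in (8) over initial times in $[t-1,t]$ gives $\|z[t]\|_{-1}\le Ke^{-\omega t}$ for $t\ge1$. Lemma 1 completes the proof for $t\ge T+1$, and (8) covers earlier times. ∎

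**Proposition 1 (Superexponential trajectories).** *Let Assumption 2 hold and let $0<b<1/T$. For every $z_0\in L^2$ there is an $h$-sampled input such that*
$$\|z[t]\|_{-1}+|U(t)|\le C\sigma_b(t)\|z_0\|_{-1},\qquad t\ge0.$$

**Proof.** Apply $U=0$ until the first multiple $t'$ of $h$ with $t'\ge T$. By (8) and Lemma 1, the required bound holds up to $t'$, and $\|z[t']\|\le C\|z_0\|_{-1}$.

Fix $b'\in(b,1/T)$. Put $\theta_j=(2^j-1)h$ and $\omega_j=1+b'\ln(1+\theta_{j+1})$. On $[t'+\theta_j,\,t'+\theta_{j+1})$, use the input of Lemma 4 with rate $\omega_j$, started from the current state.

Let $\theta_j\le t<\theta_{j+1}$. Since $\theta_{j+1}\le2t+h$ and $b'T<1$, we have $\sum_{i\le j}\omega_ie^{\omega_iT}\le C(1+t)$. Multiplying the estimates for successive intervals gives
$$\|z[t'+t]\|+|U(t'+t)|\le\exp\Big(C(1+t)-b'\int_0^t\ln(1+r)\,dr\Big)\|z[t']\|.$$
The exponent is $-b't\ln t+O(t)$, so (1) finishes the proof. ∎

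## IV. Performance-Barrier Event-Triggered Control (P-ETC)

Let $h$ satisfy Assumption 2. Fix $0<b<1/T$ and $c\in(0,1]$, and write $\sigma=\sigma_b$. Let $\mathcal L(z,a)=az^e+e^{hA}(z-az^e)$ be the state reached from $z$ by holding the value $a$ for time $h$. Our Lyapunov function is
$$V(t,z)=\min_{a_0,a_1,\dots}\ \sum_{j=0}^\infty\frac{\sigma(t)^2}{\sigma(t+jh)^2}\big(\|z^j\|_{-1}^2+a_j^2\big),\qquad z^0=z,\quad z^{j+1}=\mathcal L(z^j,a_j).\tag{10}$$
Denote the optimal $a_0$ by $\mathcal K(t)z$. The cost of using the value $a$ first is
$$Q(t,z,a)=\|z\|_{-1}^2+a^2+\frac{\sigma(t)^2}{\sigma(t+h)^2}V\big(t+h,\mathcal L(z,a)\big).\tag{11}$$
Put $g(t)=Q(t,0,1)\ge1$ and $V_0=V(0,z_0)$. Lemma 5 below shows that these objects are well defined.

Starting from $t_0=0$, the controller is specified as follows.

1. The input on $[t_k,t_{k+1})$ is
$$U_k=\mathcal K(t_k)z[t_k].\tag{12}$$
2. The next event occurs at
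$$t_{k+1}=\inf\{t\in\mathbb T_k:\Gamma(t)>0\},\qquad \Gamma(t)=g(t)d(t)^2-cW(t),\tag{13}$$
with $\inf\emptyset=\infty$. The holding error and the performance residual are
$$d(t)=U_k-\mathcal K(t)z[t],\qquad W(t)=\sigma(t)^2V_0-V(t,z[t]).$$
The set of checking times is $\mathbb T_k=[t_k+h,\infty)$ for P-CETC and $\mathbb T_k=\{t_k+h,t_k+2h,\dots\}$ for P-PETC.

**Lemma 5.** *The minimizer in (10) exists, is unique, and is linear in $z$. The function $V$ is lower semicontinuous on $[0,\infty)\times L^2$. Each $V(t,\cdot)$ is a quadratic form, and*
$$\|z\|_{-1}^2\le V(t,z)\le Ce^{2bt}\|z\|_{-1}^2,\tag{14}$$
$$Q(t,z,a)=V(t,z)+g(t)\big(a-\mathcal K(t)z\big)^2.\tag{15}$$

**Proof.** The inequality $\ln(1+x)\le x$ gives
$$(t+r)\ln(1+t+r)\le t\ln(1+t)+r\ln(1+r)+t+r.$$
Thus $\sigma(t)/\sigma(t+r)\le e^{b(t+r)}/\sigma(r)$. Insert into (10) the input of Proposition 1 for an exponent in $(b,1/T)$. This gives the upper bound in (14). The lower bound comes from the term $j=0$.

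The sequences $(A^{-1}z^j,a_j)_j$ of finite cost form a nonempty closed affine subspace of a weighted $\ell^2$ space. Its direction space does not depend on $z$. Orthogonal projection therefore gives a unique minimizer, linear in $z$. By dynamic programming, $V=\min_aQ$. Since $Q$ is quadratic in $a$ with leading coefficient $g(t)$, (15) follows.

If $(t_n,z_n)\to(t,z)$, then (14) bounds each coordinate of the corresponding minimizers. A diagonal subsequence and Fatou's lemma give $V(t,z)\le\liminf V(t_n,z_n)$. ∎

**Theorem 1 (Results for the linearized model).** *Let Assumptions 1 and 2 hold, with $0<b<1/T$ and $c\in(0,1]$. There is $M>0$ such that, for every $z_0\in L^2$, system (4) under P-CETC or P-PETC has the following properties.*

- *R1: Consecutive events are at least $h$ apart, so there is no Zeno behavior.*
- *R2: There is a unique closed-loop solution $z\in C^0([0,\infty);L^2)$.*
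- *R3: The barrier $V(t,z[t])\le\sigma_b(t)^2V_0$ holds at every event and every checking time.*
- *R4: For all $t\ge0$,*
$$\|z[t]\|+|U(t)|\le M\sigma_b(t-T-h)\|z_0\|.$$

**Proof.** R1 is built into (13), and R2 follows from R1 and (6). We show by induction over the events that
$$Q(t,z[t],U(t))\le\sigma(t)^2V_0\tag{16}$$
at all events and checking times. This implies R3.

At $t_0=0$, (15) gives $Q=V_0$. Suppose that (16) holds at $t_k$. At a checking time before $t_{k+1}$, we have $gd^2\le cW$. Hence $W\ge0$ and $Q=V+gd^2\le V+W$, which is (16).

Now let $t_{k+1}$ be finite. Under P-PETC, or if $t_{k+1}=t_k+h$, apply (11) and (16) at time $t_{k+1}-h$ to get $W(t_{k+1})\ge0$. In the remaining case, $W\ge0$ on $[t_k+h,t_{k+1})$, and lower semicontinuity of $V$ gives the same conclusion. The update (12) makes $Q=V$, so (16) holds at $t_{k+1}$.

For each $t\ge0$, there is a time $t'\in(t-h,t]$ at which (16) holds and such that $U$ is constant on $[t',t]$. By (8), (11), and (14),
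$$\|z[t]\|_{-1}+|U(t)|\le C\sigma(t-h)\|z_0\|.$$
R4 follows from Lemma 1 for $t\ge T$ and from (8) for $t\le T$. ∎

**Remark 1.** By (1), a design with exponent $b'\in(b,1/T)$ gives $\|z[t]\|\le M(1+t)^{-bt}\|z_0\|$. The time shift in Theorem 2 can be removed in the same way. In particular, one controller achieves every exponential rate.

**Remark 2.** For the linearized model, (6) determines $\Gamma$ until the next event from data available at $t_k$. Evaluating (13) along this prediction gives a self-triggered implementation with the same trajectories.

## V. P-PETC of the Nonlinear ARZ Model

### A. Entropy solutions

We use one-sided Kruzhkov-type entropies, of the kind used for the ARZ model in [19]. Write $y^\pm=\max\{\pm y,0\}$. For small $k$, let $\varrho=p^{-1}(w-v^\star-k)$, and let $\mathbf 1_i^\pm$ be the indicator of $\{\pm(u_i-k)>0\}$. Define
$$\begin{aligned}
\eta_1^\pm&=\rho(u_1-k)^\pm,& q_1^\pm&=v\eta_1^\pm,& \mu_1&=\rho,\\
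\eta_2^\pm&=(1-\rho/\varrho)^\pm,\quad& q_2^\pm&=\pm\mathbf 1_2^\pm\,(v^\star+k-\rho v/\varrho),\quad& \mu_2&=\frac{\rho}{\varrho^2p'(\varrho)}.
\end{aligned}$$
Where $\eta_2^\pm>0$, the ratio $q_2^\pm/\eta_2^\pm$ is a difference quotient of $\rho\mapsto\rho(w-p(\rho))$. The derivative of this function at equilibrium is $-\lambda$. We can therefore fix $k_*>0$ such that, for $|u|,|k|\le k_*$, the densities $\rho,\varrho$ stay away from zero, $\eta_i^\pm$ is comparable to $(u_i-k)^\pm$, and
$$q_1^\pm\ge\tfrac12v^\star\eta_1^\pm,\qquad q_2^\pm\le-\tfrac12\lambda\eta_2^\pm.\tag{17}$$
In this range, the inlet condition reads $u_1=G_0(u_2)$, where $G_0(0)=0$ and $G_0$ has a Lipschitz constant $K_0\ge1$. We also fix a sufficiently small $\varepsilon_0\in(0,k_*)$, depending only on the model.

An *entropy solution* is a function $u$ with the following properties.

- It satisfies $|u|\le\varepsilon_0$, is continuous in time with values in $L^1$, and has spatial variation bounded on bounded time intervals.
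- It satisfies (2) in distributions, and its one-sided boundary limits satisfy (3) for almost every $t$.
- For $i=1,2$, both signs, and almost every $k\in(-k_*,k_*)$, it satisfies in distributions
$$\partial_t\eta_i^\pm+\partial_xq_i^\pm\le\pm\mathbf 1_i^\pm\mu_iS(u).\tag{18}$$

Theorem 2 rests on the next two lemmas, which are proved in the Appendix.

**Lemma 6 (Existence between updates).** *For each $h>0$ there is $\varepsilon_1>0$ with the following property. If $u_0\in BV$, $U$ is constant, and $\|u_0\|_\infty+|U|\le\varepsilon_1$, then an entropy solution starting from $u_0$ exists on $[0,h]$.*

**Lemma 7.** *Let $u$ be an entropy solution and put $\varepsilon(t)=\|u[t]\|_\infty$. Let $z$ solve (4) with the same initial state and input. Then, with $C$ independent of the variation of $u$,*
$$\varepsilon(t)\le Ce^{Ct}\Big(\varepsilon(0)+\sup_{[0,t)}|U|\Big),\tag{19}$$
$$\|u[t]-z[t]\|_{-1}\le Ce^{Ct}\sup_{[0,t]}\varepsilon^2,\tag{20}$$
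$$\varepsilon(t)\le C\sup_{[t-2T,t)}\Big(\sqrt{(\|u\|_{-1}+\varepsilon^2)\,\varepsilon}+|U|\Big)\qquad\text{for }t\ge2T.\tag{21}$$

### B. Closed-loop analysis

We apply the P-PETC law (12), (13) with $u[t]$ in place of $z[t]$. The functions $V$, $\mathcal K$, and $g$ are still those of the linear design.

**Theorem 2 (Results for the nonlinear model).** *Let Assumptions 1 and 2 hold, with $0<b<1/T$ and $c\in(0,1]$. There are $\delta_0,M>0$ such that, for every $u_0\in BV$ with $\|u_0\|_\infty\le\delta_0$, system (2), (3) under P-PETC has the following properties.*

- *R1: Consecutive events are at least $h$ apart.*
- *R2: At least one closed-loop entropy solution exists for all $t\ge0$.*
- *R3: Every such solution respects the barrier up to a second-order term. For all integers $n\ge0$,*
$$\sqrt{V(nh,u[nh])}\le\sigma_b(nh)\big(\sqrt{V_0}+M\|u_0\|_\infty^2\big).$$
- *R4: Every such solution satisfies, for all $t\ge0$,*
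$$\|u[t]\|_\infty+|U(t)|\le M\sigma_b(t-4T-h)\|u_0\|_\infty.$$

**Proof.** R1 holds by construction. Put
$$\delta=\|u_0\|_\infty,\qquad L=4T+h,\qquad y_j=\frac{\sqrt{V(jh,u[jh])}}{\sigma(jh)}.$$
We prove by induction on $n$ that every closed-loop solution on $[0,nh]$ satisfies
$$\varepsilon(t)\le M_1\delta\,\sigma(t-L),\qquad 0\le t\le nh.\tag{22}$$
The constant $M_1\ge1$ is chosen below, and we require $M_1^2\delta_0\le1$. The constants $C$ do not depend on $n$, $M_1$, or $\delta$. The case $n=0$ is clear. Assume (22).

*Step 1: the Lyapunov function.* At time $jh$, either the input is updated or $\Gamma\le0$. In both cases, (15) gives
$$Q(jh,u[jh],U(jh))\le\sigma(jh)^2\max\{y_j,y_0\}^2.$$
Since $\sqrt{V(t,\cdot)}$ is a norm, we may compare $u[(j+1)h]$ with $\mathcal L(u[jh],U(jh))$ by the triangle inequality. Equations (11), (14), (20), and (22) give, for $j<n$,
$$y_{j+1}\le\max\{y_j,y_0\}+CM_1^2\delta^2\,\frac{e^{bjh}\sigma(jh-L)^2}{\sigma(jh+h)}.$$
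The fractions are summable by (1), and $y_0\le C\delta$. Therefore, for $j\le n$,
$$y_j\le y_0+CM_1^2\delta^2\le C\delta,\qquad \|u[jh]\|_{-1}+|U(jh)|\le C\delta\,\sigma(jh).\tag{23}$$
If $\delta_0$ is small, (22), (23), and Lemma 6 allow the solution to be continued to $(n+1)h$. Consider any such continuation.

*Step 2: the weak norm.* Applying (19) from time $nh$ gives $\varepsilon(t)\le CM_1\delta\,\sigma(t-L-h)$ on $[0,(n+1)h]$. By (1) and $M_1^2\delta\le1$, it follows that $\varepsilon(t)^2\le C\delta\,\sigma(t)$ there. Using (8), (20), and (23) on each sampling interval, we obtain
$$\|u[t]\|_{-1}+\varepsilon(t)^2+|U(t)|\le C\delta\,\sigma(t-h),\qquad 0\le t<(n+1)h.\tag{24}$$

*Step 3: the amplitude.* Let $\Theta$ be the supremum of $\varepsilon(t)/\sigma(t-L)$ over $[0,(n+1)h]$, which is finite. For $t\ge2T$, (21) and (24) give
$$\varepsilon(t)\le C\sqrt{\delta\Theta\,\sigma(t-2T-h)\,\sigma(t-2T-L)}+C\delta\,\sigma(t-2T-h).$$
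The two arguments under the root have mean $t-L$. Concavity of $\ln\sigma$ therefore yields
$$\varepsilon(t)\le C\big(\sqrt{\delta\Theta}+\delta\big)\sigma(t-L).$$
For $t\le2T$, the same bound follows from (19) and (24).

Thus $\Theta\le C(\sqrt{\delta\Theta}+\delta)$, so $\Theta\le C_*\delta$ with $C_*$ independent of $M_1$. Choose $M_1=\max\{1,C_*\}$ and then $\delta_0$. This closes the induction and proves R2. Estimates (22) and (23) give R3 and R4. ∎

**Remark 3.** No compatibility between $u_0$ and the boundary conditions is needed. We do not prove uniqueness of the nonlinear solution. The estimates hold for all entropy solutions as defined above.

## VI. Optimality of the Barrier

Fix $b>1/T$. For an integer $m\ge1$, let $\mathcal E_m$ be the set of $z_0\in L^2$ for which some input, with $|U|\le m$ and dwell-times of at least $1/m$, gives $\|z[t]\|\le m\sigma_b(t)$ for all $t\ge0$. We show that these sets are small by comparing volumes, as in proofs of data-rate theorems [20].

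**Lemma 8.** *For every $\bar z\in L^2$ and $r>0$, the set $\{\bar z+\psi:\psi\text{ smooth},\ \|\psi\|_\infty\le r\}$ is not contained in the closure of $\mathcal E_m$.*

**Proof.** For $y\in H^1$ with $y_1(0)=-r_0y_2(0)$, integration by parts gives
$$F_s(-\Lambda y'+By)=sF_s(y)-y_2(\ell)+\Delta(s)y_2(0).\tag{25}$$
Taking $y=\Phi_{s'}$ yields
$$(s-s')F_s(\Phi_{s'})=\Delta(s')-\Delta(s).\tag{26}$$

Within this proof, let $s_1,s_2,\dots$ list only the simple zeros in the open upper half-plane, by nondecreasing modulus. By Lemma 2 and conjugate symmetry, we still have $\operatorname{Re}s_j=-T^{-1}\ln j+O(1)$. By (26), the smooth real functions
$$\psi_j=-2\operatorname{Re}\big(\Phi_{s_j}/\Delta'(s_j)\big)$$
satisfy $F_{s_i}(\psi_j)=\delta_{ij}$. By (5) and Lemma 2, both $\|\psi_j\|_\infty$ and the norm of $F_{s_j}$ are at most $Cj^C$.

Equations (25) and (26) also give $F_{s_j}(Ay)=s_jF_{s_j}(y)$ and $F_{s_j}(z^e)=1/s_j$. Together with (6), they imply
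$$e^{-s_jt}F_{s_j}(z[t])=F_{s_j}(z_0)-\int_0^te^{-s_j\theta}U(\theta)\,d\theta.\tag{27}$$

Let $\kappa>0$ be a constant to be chosen. For large $t$, set
$$N=\lceil\kappa t\rceil,\qquad \beta=\tfrac12(b-1/T),\qquad \epsilon=t^{-\beta t},\qquad \mathcal Fz=(\operatorname{Re}F_{s_j}(z))_{j\le N}.$$
For $j\le N$ and $0\le\theta\le t$, we have $|e^{-s_j\theta}|\le(CN)^{t/T}=t^{t/T}e^{O(t)}$. If $z_0\in\mathcal E_m$, the left side of (27) thus has modulus at most $t^{-2\beta t}e^{O(t)}\le\epsilon$.

The corresponding input takes at most $mt+1$ values on $[0,t]$. Round these values and the switching times to multiples of $t^{-bt}$. This changes the input by at most $Ct^{1-bt}$ in $L^1(0,t)$, and so changes the integral in (27) by at most $\epsilon$. There are at most $\exp(C_mt^2\ln t)$ rounded inputs, where $C_m$ does not depend on $\kappa$. Hence $\mathcal F(\overline{\mathcal E_m})$ is covered by that many closed cubes in $\mathbb R^N$ of half-side $2\epsilon$.

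On the other hand, combinations of $\psi_1,\dots,\psi_N$ show that the image under $\mathcal F$ of the set in the lemma contains a cube of half-side $r/(CN^C)$. If that set were contained in $\overline{\mathcal E_m}$, comparison of volumes would give
$$N\ln\frac{r}{2CN^C\epsilon}\le C_mt^2\ln t.$$
Divide by $t^2\ln t$ and let $t\to\infty$. We obtain $\kappa\beta\le C_m$, which is false for large $\kappa$. ∎

**Theorem 3 (Limits of dwell-time control).** *Let Assumption 1 hold and let $b>1/T$.*

- *R1: For system (4), the initial states from which some piecewise-constant input with a positive minimal dwell-time achieves $\|z[t]\|=O(\sigma_b(t))$ form a meager subset of $L^2$.*
- *R2: For system (2), (3), there are no constants $h,M,\delta_0>0$ such that every smooth $u_0$ with $\|u_0\|_\infty\le\delta_0$ admits an input with dwell-times of at least $h$ and a global entropy solution satisfying $\|u[t]\|_\infty\le M\sigma_b(t)\|u_0\|_\infty$ for all $t\ge0$.*

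**Proof.** Consider a trajectory as in R1. Since $z^e$ is not in the domain of $A$, there is $\theta>0$, smaller than the dwell-time, with $e^{\theta A}z^e\ne z^e$. By (6),
$$U_k(I-e^{\theta A})z^e=z[t_k+\theta]-e^{\theta A}z[t_k].$$
The input is therefore bounded, and $z_0\in\mathcal E_m$ for some $m$. Each $\mathcal E_m$ is nowhere dense by Lemma 8. This proves R1.

Suppose that constants as in R2 exist. Fix a smooth $\psi$ with $\|\psi\|_\infty\le1$. For small $\epsilon>0$, let $u^\epsilon$ and $U^\epsilon$ be the solution and input associated with $u_0=\epsilon\psi$. The outlet condition gives $|U^\epsilon|\le M\epsilon$.

Extract convergent subsequences of the values and switching times. Then $U^\epsilon/\epsilon$ converges in $L^1_{\rm loc}$, as $\epsilon\to0$, to an input $U$ with $|U|\le M$ and dwell-times of at least $h$. Let $z$ solve (4) from $\psi$ with this input.

By (8) and (20), $u^\epsilon[t]/\epsilon\to z[t]$ in $\|\cdot\|_{-1}$ for each $t$. This sequence is bounded in $L^2$, so it also converges weakly, and $\|z[t]\|\le CM\sigma_b(t)$. Thus a single $\mathcal E_m$ contains every such $\psi$. This contradicts Lemma 8. ∎

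## VII. Conclusions

For the congested ARZ model with constant inflow and an outlet VSL, the decay $(1+t)^{-bt}$ is attainable for every $0<b<1/T$ with almost any prescribed dwell-time. This holds globally for the linearized model and locally for entropy solutions of the nonlinear model. For $b>1/T$ it is unattainable, in the sense of Theorem 3, with any positive dwell-time.

The endpoint $b=1/T$ is not decided here. The results are asymptotic, and the overshoot may be large when $h$ is long. Quantifying that overshoot, computing the gain, and replacing the full state by boundary measurements remain to be done.

## Appendix: Proofs of Lemmas 6 and 7

### A. Proof of Lemma 6

We use front tracking with splitting of the source, as is done for the ARZ Cauchy problem in [21]. Fix $n$, and approximate $u_0$ by a step function with no larger amplitude or variation.

*Construction.* Resolve a jump $(u^l,u^r)$ into a wave from $u^l$ to $(u_1^l,u_2^r)$, followed by a contact with speed $v^\star+u_2^r>0$. The first wave solves the scalar law with strictly concave flux $\rho(w-p(\rho))$ at constant $w$. It is a shock if $u_2^r<u_2^l$. Otherwise, split it into rarefaction fronts of size at most $1/n$. These *upstream fronts* move with their Rankine–Hugoniot speeds, which are negative. Resolve a mismatch with the boundary condition by upstream fronts at $x=\ell$ and by a contact at $x=0$.

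The possible interactions are as follows.

- An upstream front crosses a contact, and the jumps in $u_1$ and $u_2$ are unchanged.
- Colliding upstream fronts merge. By concavity, the result is a shock or has size at most $1/n$.
- An upstream front reaching $x=0$ becomes a contact at most $K_0$ times as large.
- A contact reaching $x=\ell$ leaves the road.

Adjacent contacts have equal speeds. The number of upstream fronts does not grow, and each crosses a given contact at most once. So only finitely many interactions occur in each interval of length $h/n$. At the times $jh/n$, replace $u$ by $u+(h/n)Bu$, which leaves $\rho$ unchanged, and resolve all jumps again.

*Compactness.* The quantities
$$N=\max\{\|u_1\|_\infty,K_0\|u_2\|_\infty,K_0|U|\},\qquad \Upsilon=\mathrm{TV}(u_1)+K_0\mathrm{TV}(u_2)$$
do not increase at interactions. The initial boundary mismatches add at most $CN$ to $\Upsilon$. A splitting step creates boundary mismatches of size $O(N/n)$. It increases $N$ by at most $CN/n$ and $\Upsilon$ by at most $C(\Upsilon+N)/n$.

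Both quantities are thus bounded on $[0,h]$ uniformly in $n$, and $|u|\le\varepsilon_0$ if $\varepsilon_1$ is small. Also, $\|u[t]-u[t']\|_{L^1}=O(|t-t'|+1/n)$. By Helly's theorem, a subsequence converges in $L^1$, uniformly in $t$, to a function with the required regularity.

*Equations and entropy inequalities.* Every front satisfies the Rankine–Hugoniot conditions, the splitting steps produce Riemann sums for the source, and the inflow is exactly $q^\star$. The limit therefore satisfies (2) and the inlet condition.

Contacts produce no entropy, because $q_i^\pm-v\eta_i^\pm$ is continuous across them. Upstream fronts produce none for $i=1$, because $w$ is constant across them. For $i=2$, the pair across an upstream front is a one-sided Kruzhkov pair of the scalar law, divided by the constant $\varrho$. Its production is nonpositive at shocks and quadratic in the size of a rarefaction front. The total positive production is thus $O(1/n)$.

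At fixed $\rho$, we have $\partial_w\eta_i^\pm=\pm\mathbf 1_i^\pm\mu_i$. After integration against a smooth nonnegative function of $k$, the contributions of the splitting steps therefore converge to the right side of (18). This proves (18).

*Outlet condition.* If $\pm(k-U)>0$, the approximations have $q_2^\pm=0$ at $x=\ell$. For these $k$, the limiting inequality holds, with no boundary term, for test functions that do not vanish at $x=\ell$. Concentrating them there gives $q_2^\pm(u(\ell-,t),k)\ge0$. By (17), $\eta_2^\pm(u(\ell-,t),k)=0$. Letting $k\to U$ from both sides gives $u_2(\ell-,t)=U$ for almost every $t$. ∎

### B. Proof of Lemma 7

*Proof of (20).* Define
$$y_1=\frac{\rho u_1}{\rho^\star},\quad y_2=y_1-p'(\rho^\star)(\rho-\rho^\star),\qquad f_1=vy_1,\quad f_2=f_1-p'(\rho^\star)(\rho v-q^\star).$$
Then (2) reads $y_t+f_x=(\rho/\rho^\star)Bu$. Here $y=u+O(|u|^2)$ and $f=\Lambda u+O(|u|^2)$. By (3), $f_1=f_2$ at $x=0$ and $f_2=-\lambda U+O(|u|^2)$ at $x=\ell$.

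The adjoint of $A$ is $A^*\xi=\Lambda\xi'+B^\top\xi$, defined on the $H^1$ functions with $\xi_1(\ell)=0$ and $\xi_1(0)+\xi_2(0)=0$. On this domain, $\|\xi\|_{H^1}\le C\|A^*\xi\|$. Moreover,
$$\|z\|_{-1}=\sup\{\langle z,\xi^0\rangle:\|A^*\xi^0\|\le1\}.$$
For such a $\xi^0$, the function $\xi[r]=e^{(t-r)A^*}\xi^0$ belongs to $C^0([0,t];H^1)\cap C^1([0,t];L^2)$, and its $H^1$ norm is at most $Ce^{Ct}$. By density, it is an admissible test function. The inlet term vanishes, and we obtain
$$\langle u[t],\xi^0\rangle=\langle u[0],\xi[0]\rangle+\lambda\int_0^tU(r)\xi_2(\ell,r)\,dr+O\Big(e^{Ct}\sup_{[0,t]}\varepsilon^2\Big).$$
The linear solution satisfies this identity without the remainder. Subtraction gives (20).

*A comparison principle.* Let $k(x,t)$ be Lipschitz with $|k|\le k_*/2$. Test (18), at the constant level $\kappa$, with $\psi(x,t)\theta(\kappa-k(x,t))$. Here $\psi,\theta\ge0$ are smooth and $\theta$ is supported near zero. Integrate in $\kappa$, and integrate the terms containing $\theta'$ by parts, using
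$$\partial_\kappa\eta_i^\pm=\mp\mathbf 1_i^\pm\mu_i,\qquad \partial_\kappa q_i^\pm=\mp\mathbf 1_i^\pm\mu_i\lambda_i,\qquad \lambda_1=v,\quad \lambda_2=v-1/\mu_2.$$
Since $\theta$ is arbitrary, for almost every small $a$ we get
$$\partial_t\eta_i^\pm+\partial_xq_i^\pm\le\pm\mathbf 1_i^\pm\mu_i\,(S-k_t-\lambda_ik_x),\tag{28}$$
with all functions evaluated at the level $k(x,t)+a$.

Call $x=0$ the inflow end for $i=1$, and $x=\ell$ the inflow end for $i=2$. For $t\ge t_0$, let $I(t)$ be either the whole road or the part of it within distance $v^\star(t-t_0)/2$ (for $i=1$) or $\lambda(t-t_0)/2$ (for $i=2$) of the inflow end. Suppose that $\pm(u_i-k)\le0$ at the inflow end and initially on $I(t_0)$. Suppose also that, almost everywhere,
$$\pm(S-k_t-\lambda_ik_x)\le C|u_i-k|.\tag{29}$$
We claim that $\pm(u_i-k)\le0$ on $I(t)$.

Indeed, integrate (28) over $I(t)$ with $\pm a>0$. The flux vanishes at the inflow end. By (17), the other end contributes a nonpositive term, even when it moves. Thus
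$$\frac d{dt}\int_{I(t)}\eta_i^\pm\,dx\le C\int_{I(t)}\eta_i^\pm\,dx+O(|a|).$$
The integral is initially zero. Gronwall's lemma and $a\to0$ prove the claim.

All the functions $k$ used below satisfy $|k|\le C\varepsilon_0$. We choose $\varepsilon_0$ so that this is at most $k_*/2$.

*Proof of (19).* For $t\le t_1\le1$, put
$$k_0(t)=\varepsilon(0)+\sup_{[0,t_1)}|U|+(c_1+|c_2|)\int_0^t\varepsilon(r)\,dr.$$
Then $k_0'\ge|S|$. Apply the principle on the whole road, first to $u_2$ with $k=\pm k_0$ and then to $u_1$ with $k=\pm K_0k_0$. This gives $\varepsilon(t)\le Ck_0(t)$. Gronwall's lemma and iteration over unit intervals give (19).

*Proof of (21).* Consider the normalized excess vehicle count
$$\varphi(x,t)=\frac1{\rho^\star}\int_0^x(\rho-\rho^\star)\,d\xi.$$
It is Lipschitz, with $\varphi_t=-(\rho v-q^\star)/\rho^\star$ by (2) and (3). Since $1/\mu_2=\rho^\star p'(\rho^\star)+O(|u|+|k|)$, we have
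$$\varphi_t+\lambda_1\varphi_x=-u_2,\qquad \varphi_t+\lambda_2\varphi_x=-u_1+O(|u|^2+|k|).\tag{30}$$
Put $t_0=t-2T$, and for $C_0\ge1$ define
$$\nu=\sup_{[t_0,t)}\big(\|\varphi\|_\infty+|U|+\varepsilon^2\big),\qquad k_0(r)=C_0\nu e^{C_0(r-t_0)}.$$

For $i=2$, take $k=c_1\varphi\pm k_0$. By (30), the term $-c_1u_1$ of $S$ cancels:
$$S-k_t-\lambda_2k_x=c_2(u_2-k)\mp C_0k_0+O(k_0).$$
The implied constant does not depend on $C_0$. For large $C_0$, both (29) and the inflow condition hold. We use the growing interval, which is initially empty. The principle gives $\|u_2[r]\|_\infty\le C\nu$ for $t_0+2\ell/\lambda\le r\le t$. On this time interval, the inlet condition gives $|u_1(0+,r)|\le C\nu$.

For $i=1$, start at time $t_0+2\ell/\lambda$ and take $k=-c_2\varphi\pm k_0$, with a larger $C_0$. Now
$$S-k_t-\lambda_1k_x=-c_1(u_1-k)\mp C_0k_0+O(k_0),$$
and the principle applies again. The growing interval covers the road at time $t_0+2\ell/\lambda+2\ell/v^\star=t$. Hence $\varepsilon(t)\le C\nu$.

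Finally, $\varphi$ is the function in (9) with $y$ in place of $z$. Thus $\|\varphi\|\le C(\|u\|_{-1}+\varepsilon^2)$. Since $\varphi(0,\cdot)=0$,
$$\|\varphi\|_\infty^2\le2\|\varphi\|\,\|\varphi_x\|\le C(\|u\|_{-1}+\varepsilon^2)\,\varepsilon.$$
Inserting this into $\nu$ and using $\varepsilon^2\le C\varepsilon^{3/2}$ gives (21). ∎
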